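# Stability of Frame Slotted Aloha at the Critical Arrival Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Chen showed that Frame Slotted Aloha (FSA), with a frame length proportional to the backlog, is stable below a threshold arrival rate and unstable above it. They left the threshold itself undecided and obtained transience only for Poisson traffic. This paper addresses both gaps, for single packet and multipacket reception. The backlog chain is assumed irreducible, and arrivals are i.i.d. with finite mean and positive mass at 0 and 1. Above the threshold, the chain is shown to be transient for every such arrival law. At the threshold, two explicit series give necessary and sufficient conditions for ergodicity, null recurrence and transience. This test covers frame lengths within $O(\sqrt h)$ of a multiple of the backlog $h$, when the drift is bounded and has a Cesàro mean. It needs no further assumption on the moments or tails of the arrivals. It shows that stability at the threshold can depend on whether the frame length is rounded up or down, and that sufficiently heavy-tailed traffic is stable there even when the drift is positive.

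## I. Introduction

### A. Context and Motivation

In Frame Slotted Aloha, each waiting packet contends in one randomly chosen slot of a frame. The protocol is widely used for RFID tag identification, and its main design parameter is the frame length $L(h)$ used when $h$ packets are waiting.

Yu and Chen [1] analysed its stability under single packet reception (SPR) and multipacket reception (MPR). Let $\Lambda$ be the arrival rate per slot, $\alpha$ the limiting ratio $h/L(h)$, and $\Phi(\alpha)$ the resulting throughput, which is $\alpha e^{-\alpha}$ under SPR. Their main theorem states that the backlog chain is ergodic if $\Lambda<\Phi(\alpha)$ and is not ergodic if $\Lambda>\Phi(\alpha)$. They obtain transience for Poisson arrivals, and under MPR with proportional frames they need the stronger condition $\Lambda>\alpha$.

The boundary case $\Lambda=\Phi(\alpha)$ requires different methods. Because $L(h)$ is an integer, the drift there can oscillate and change sign infinitely often, even for $L(h)=\lceil h/\alpha\rceil$. Moreover, the arrivals may have infinite variance and irregular tails.

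### B. Summary of Contributions

Under the assumptions of Section III, the results are as follows.

- Above the boundary, the chain is transient for every arrival law (Theorem 1).
- On the boundary, an exact series test determines the type of the chain (Theorem 2, the main result). It requires a frame length proportional to $h$ up to $O(\sqrt h)$, a bounded drift, and any one of four side conditions. The first condition holds for rounding up and for rounding down, whatever the arrival law.
- Under SPR with every packet transmitting, rounding $h/\alpha$ up is stable exactly when $\Lambda\le\alpha e^{-\alpha}$. Rounding down is stable on the boundary exactly when $\alpha\le 3/2$ or the arrivals satisfy an explicit heavy-tail condition (Theorem 3).
- In the MPR model of [1], the maximal throughput is itself a stable rate. At that rate, the stable square-root offsets of the frame length are identified exactly (Theorem 4).

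### C. Paper Organisation

Section II reviews earlier work, Section III describes the model, and Section IV states the results. Sections V and VI prove them off and on the boundary, respectively. Section VII concludes. The appendices prove four auxiliary lemmas.

## II. Related Work

**Stability of FSA.** The closest work is [1], whose journal version [2] treats $p$-persistent FSA. Comparisons below refer to the statements in [1]. Yu et al. [3] study geometric ergodicity of controlled FSA at rates below $1/e$, and İnce and Uysal [4] consider such rates with delayed feedback. The notion of stability and the random decoding model go back to Ghez, Verdú and Schwartz [5]. Frame lengths for clearing a batch of packets are studied in [6], [7].

**Near-critical Markov chains.** The comparison of drift with variance originates with Lamperti [8]. Kersting's criteria [9] assume a moment of order above two and a pointwise gap between the two quantities. Denisov, Korshunov and Wachtel [10] obtain finer tests from pointwise comparisons with regular functions. Power tails of index in $(1,2)$ are treated in [11], and drifts modulated by a finite internal state in [12]. For critical branching processes with state-independent immigration, exact integral tests are known [13], [14]. In that setting, the possibility of positive recurrence under infinite variance is due to Foster and Williamson [13].

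**Borrowed techniques.** The two series in Theorem 2 are analogues of the scale function and speed measure of a diffusion. Drift conditions over state-dependent time intervals are standard [15]. Lemma 3 adapts an idea of Fournier and Printems [16] and Debussche and Romito [17], who prove regularity by freezing coefficients for a short time.

To the author's knowledge, FSA has not previously been classified on the boundary. The criteria above do not cover an oscillating drift combined with an arbitrary arrival law of finite mean.

## III. System Model

### A. Random access model

Let $X_i$ be the backlog at the start of frame $i$. A *rule* is a function $L:\mathbb Z_+\to\{1,2,\dots\}$, and frame $i$ has $L(X_i)$ slots. Each backlogged packet independently takes part with a fixed probability $p\in(0,1]$ and then picks a slot uniformly.

A slot holding $x$ packets delivers a random number $Y(x)\in\{0,\dots,x\}$ of them, independently across slots, with $Y(x)=0$ for $x>M$. *Threshold MPR* means $Y(x)=x\mathbf 1\{x\le M\}$, and SPR is its case $M=1$. The model of [1] is threshold MPR with $p=1$.

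### B. Traffic model

The numbers of arrivals per slot are independent copies of a variable $A$, independent of the access process. New packets join the backlog at the end of the frame. Write $\Lambda=EA$, $\xi=A-\Lambda$ and $\sigma^2=\operatorname{Var}A\le\infty$.

**Standing assumptions.** The mean $\Lambda$ is finite, $P(A=0)P(A=1)>0$, and $(X_i)$ is irreducible.

These are also assumed in [1]. The chain is aperiodic because it can remain at 0. Under SPR, irreducibility follows from the other assumptions if $L\ge2$.

### C. Number of successful packets

Let $C$ be the number of packets delivered in a frame, and let $P_h,E_h$ refer to $X_0=h$. Put
$$\Delta=X_1-X_0,\qquad r_h=E_hC,\qquad D_h=E_h\Delta=\Lambda L(h)-r_h,\qquad \alpha_h=\frac{ph}{L(h)} .$$
With $\pi_x(a)=e^{-a}a^x/x!$, define
$$\Phi(a)=\sum_{x=1}^M E[Y(x)]\pi_x(a),\qquad \Psi(a)=\sum_{x=1}^M E[Y(x)^2]\pi_x(a),$$
$$w(a)=\Psi(a)-\Phi(a)^2-pa\Phi'(a)^2 .$$
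The symbol $O(\cdot)$ has its usual meaning, which differs from its meaning in [1]. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. The following lemma is proved in Appendix A.

**Lemma 1.** *Consider a frame with $h$ packets and $L$ slots, and let $a=ph/L$.*

*(a) There is $c=c(M)$ such that $Ee^{u(C-EC)}\le e^{cu^2L}$ for all real $u$.*

*(b) As $h\to\infty$, uniformly for $a$ in compact subsets of $(0,\infty)$,*
$$EC=L\Phi(a)-\tfrac12pa\Phi''(a)+O(1/h),\qquad \operatorname{Var}C=Lw(a)+O(1).$$
*In particular, $w\ge0$.*

*(c) Two frames with parameters $(h,L)$ and $(h',L')$, all four of the same order, can be coupled so that $\operatorname{Var}(C-C')\lesssim|h-h'|+|L-L'|$.*

## IV. Main Results

The results answer three questions.

- **Q1:** Does overload force transience for every arrival law?
- **Q2:** What is the type of the chain on the boundary?
- **Q3:** Which of the natural rules remain stable there?

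**Definition 1.** As in [1], [5], the system is *stable* if $(X_i)$ is ergodic, that is, positive recurrent.

Time is counted in frames, and no claim about mean delay is made.

### A. Results for general reception

**Theorem 1.** *For every rule and every arrival law:*

1. *if $\Lambda<\liminf_h\Phi(\alpha_h)$, the chain is ergodic;*
2. *if $\Lambda>\limsup_h\Phi(\alpha_h)$, the chain is transient.*

**Remark 1.** Part 1 is essentially the stability result of [1] and is included for completeness. Part 2 removes the Poisson assumption from Theorems 2 and 4 of [1]. It also covers the MPR range $\Phi(\alpha)<\Lambda\le\alpha$ and every rule with $L(h)/h\to0$.

Now let $\Lambda=\Phi(\alpha)$ for some $\alpha>0$, put $\gamma=p/\alpha$, and suppose that $b_h=L(h)-\gamma h=O(\sqrt h)$. The function $L\mapsto L\Phi(ph/L)$ has first derivative $\Phi(a)-a\Phi'(a)$ and second derivative $a^2\Phi''(a)/L$, where $a=ph/L$. Lemma 1(b) and Taylor's formula therefore give
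$$D_h=\alpha\Phi'(\alpha)\,b_h+\frac{\gamma\alpha^2\Phi''(\alpha)}2\Big(1-\frac{b_h^2}{\gamma^2h}\Big)+O(h^{-1/2}).\tag{1}$$

**Definition 2.** The rule is *critical* if $\Lambda=\Phi(\alpha)$, $b_h=O(\sqrt h)$ and $\sup_h|D_h|<\infty$.

By (1), the drift is bounded whenever $b_h=O(1)$. If $\Phi'(\alpha)=0$, it is bounded whenever $b_h=O(\sqrt h)$. For a critical rule, define
$$v(t)=\gamma\big(w(\alpha)+E\min(\xi^2,t|\xi|)\big),\qquad \mu_h=\frac2{h\,v(h)},\qquad U(h)=\sum_{z=1}^h\mu_zD_z,$$
and let $v_\infty=\gamma(w(\alpha)+\sigma^2)\in(0,\infty]$.

**Theorem 2.** *Let the rule be critical, and assume at least one of the following:*

*(i) the limit $d=\lim_h h^{-1}\sum_{z\le h}D_z$ exists;*

*(ii) $\sigma^2=\infty$;*

*(iii) all moments of $A$ are finite;*

*(iv) reception is SPR and $\alpha=1$.*

*Then*
$$(X_i)\text{ is transient}\iff\sum_h e^{-U(h)}<\infty,$$
$$(X_i)\text{ is ergodic}\iff\sum_h\mu_he^{U(h)}<\infty .$$
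*If both series diverge, the chain is null recurrent.*

Call the arrivals *heavy* if
$$\sum_{h\ge1}\frac1{h\,E\min(A^2,hA)}<\infty .$$
This is equivalent to $\sum\mu_h<\infty$. It holds, for example, if $P(A>x)\asymp x^{-s}$ with $1<s<2$.

**Corollary 1.** *With heavy arrivals, every critical rule is stable. If the arrivals are not heavy and a critical rule satisfies (i), the chain is ergodic for $d<0$, null recurrent for $0<2d<v_\infty$, and transient for $2d>v_\infty$.*

The remaining cases $d=0$ and $2d=v_\infty$ are decided by the series themselves.

### B. Results for FSA-SPR

**Theorem 3.** *Assume SPR and $p=1$, and let $\alpha>0$. For every arrival law:*

1. *with $L(h)=\max(2,\lceil h/\alpha\rceil)$, the chain is ergodic if $\Lambda\le\alpha e^{-\alpha}$ and transient otherwise;*
2. *with $L(h)=\max(2,\lfloor h/\alpha\rfloor)$ and $\Lambda=\alpha e^{-\alpha}$, the chain is ergodic if and only if $\alpha\le3/2$ or the arrivals are heavy.*

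**Remark 2.** On the boundary with $\alpha>2$, the first rule has positive drift on a set of states of positive density, yet it is stable. For Poisson arrivals and $\alpha=3$, the second rule is transient on the boundary. A difference of at most one slot per frame thus separates ergodicity from transience.

### C. Results for FSA-MPR

**Theorem 4.** *Assume threshold MPR with $M\ge1$. Then $\Phi$ has a unique maximiser $\alpha^*$, and $\alpha^*<M+1$. Put $\Lambda^*=\Phi(\alpha^*)$ and $\gamma=p/\alpha^*$.*

1. *A rule $L(h)=\gamma h+O(1)$ is stable for every arrival law with $\Lambda\le\Lambda^*$. If $\Lambda>\Lambda^*$, every rule is transient.*
2. *Let $\Lambda=\Lambda^*$ and $L(h)=\gamma(h+b\sqrt h)+O(1)$. The chain is ergodic if and only if $|b|<1$ or the arrivals are heavy.*
3. *If also $E[A^2\log(1+A)]<\infty$, the chain in part 2 is transient if and only if*
$$b^2>1+\frac{\alpha^*-\Lambda^*+\sigma^2/\Lambda^*}{M+1-\alpha^*}.$$

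**Remark 3.** For SPR with Poisson arrivals of rate $1/e$, this chain is ergodic for $b^2<1$, null recurrent for $1\le b^2\le3-1/e$, and transient beyond. For heavy arrivals and $|b|>1$, it is ergodic although $\lim D_h>0$. Positive drift alone therefore cannot establish instability of FSA.

## V. Stability Analysis off the Boundary

We use Pakes' lemma [18]: an irreducible aperiodic chain on $\mathbb Z_+$ with finite drifts and $\limsup_h D_h<0$ is ergodic.

*Proof of Theorem 1.* The occupancy of a slot is binomial with mean $\alpha_h$. Fix $a_0\ge2M$. If $\alpha_h\le a_0$, its total variation distance from the Poisson law of the same mean is at most $a_0^2/h$. If $\alpha_h>a_0$, both laws give mass at most $4/a_0$ to $[0,M]$, by Chebyshev's inequality. Hence $r_h/L(h)-\Phi(\alpha_h)\to0$ for every rule. Part 1 now follows from Pakes' lemma.

For part 2, choose $\varepsilon>0$ and $h_0$ with $r_h\le(\Lambda-2\varepsilon)L(h)$ for $h>h_0$. Choose $a_1$ with $E\min(A,a_1)\ge\Lambda-\varepsilon$. Hoeffding's lemma for the truncated arrivals and Lemma 1(a) give
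$$E_he^{-u\Delta}\le\exp\big\{L(h)\big(-\varepsilon u+(c+a_1^2/8)u^2\big)\big\}\le1\qquad(h>h_0)$$
for a small fixed $u>0$. Thus $e^{-uX_i}$ is a supermartingale until the chain enters $[0,h_0]$. From $h_0+1$, this entrance has probability at most $e^{-u}<1$, so the chain is transient. ∎

## VI. Stability Analysis on the Boundary

The chain is observed over blocks of frames that are long enough to average the oscillations of the drift. The key point is that the averaging errors are summable over scales for every arrival law.

### A. Characterising the backlog chain over a block

Let the rule be critical. The function $v$ is positive, nondecreasing and concave on $(0,\infty)$, and $v(t)/t$ decreases to 0. Its right derivative is $v'(t)=\gamma E[|\xi|;|\xi|>t]$, and $\theta(t)=tv'(t)/v(t)$ lies in $[0,1]$.

Fix $B>0$ and $\beta\in[0,1)$. Under (iii), any $\beta\ge0$ is allowed. Fix $\delta\in(0,1/20]$, with $\beta+\delta<1$ if $\beta<1$. Define
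$$\omega(u)=\max(u^{-B},u^\beta),$$
$$\rho(h)=\max\Big\{h^{-\delta},\ \sup_{t\ge1}\theta(t)\min(t/h,h/t)^\delta\Big\},\qquad \eta(h)=\rho(h)v(h)^{-1/4}.$$
Implicit constants depend only on the model and on $B,\beta,\delta$. The next lemma is proved in Appendix B.

**Lemma 2.** *We have $\eta(z)\asymp\eta(h)$ for $z\asymp h$, $\ \sum_h\eta(h)/h<\infty$, and $\eta(h)\to0$.*

From now on $h$ is large, and we abbreviate
$$v=v(h),\qquad \rho=\rho(h),\qquad \mathcal E=\rho v^{3/4},$$
$$J=[h/2,2h],\qquad J^+=[h/4,3h],\qquad T=h^{3/5},\qquad H=h/4 .$$
Note that $1\lesssim v=o(h)$ and $v/h\lesssim\sqrt{v/h}\lesssim\mathcal E$.

Let $\varphi(u)=\min(u^2,h|u|)$, so that $\varphi(a+u)\le4\varphi(a)+4\varphi(u)$. For martingale differences $\zeta_i$ and any random variable $Z$,
$$E\varphi\Big(\sum_i\zeta_i\Big)\le4\sum_iE\varphi(\zeta_i),\qquad E|Z|\le\sqrt{E\varphi(Z)}+\frac{E\varphi(Z)}h.\tag{2}$$
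For the first bound, which is of von Bahr–Esseen type, let $\hat\varphi(u)$ equal $u^2$ on $[-h,h]$ and $2h|u|-h^2$ elsewhere. Then $\varphi\le\hat\varphi$ and $\hat\varphi(a+u)\le\hat\varphi(a)+\hat\varphi'(a)u+4\varphi(u)$, and we iterate. The second bound follows by splitting at $|Z|=h$.

By (2) and Lemma 1(b), $E_x\varphi(\Delta-D_x)\lesssim hv$ for $x\in J^+$. Let $\tau^+$ be the exit time from $J^+$. Since the drift is bounded, every stopping time $\tau'\le\tau^+$ satisfies
$$E_x\varphi(X_{j\wedge\tau'}-x)\lesssim jhv.\tag{3}$$
Increments $\Delta_x,\Delta_y$ from two states $x,y\in J^+$ can be coupled by using Lemma 1(c) and sharing the arrivals of $\min(L(x),L(y))$ slots. This gives
$$\Delta_x-\Delta_y=D_x-D_y+\zeta,\qquad E\zeta=0,\qquad E\varphi(\zeta)\lesssim(|x-y|+\sqrt h)\,v.\tag{4}$$

A *block* started at $h$ ends at time $\tau$, the minimum of $\lceil h/v\rceil$ and the exit time from $J$. Define
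$$G(z)=E_h\sum_{i<\tau}\mathbf 1\{X_i=z\},\qquad \bar\tau=E_h\tau=\sum_zG(z).$$
By (3), the chain leaves $J$ within $j$ frames with probability $O(jv/h)$. Hence $\bar\tau\asymp h/v$. The following regularity property is proved in Appendix C.

**Lemma 3.** *For integers $|t|\le h$, $\ \sum_z|G(z-t)-G(z)|\lesssim\bar\tau\,v^{3/4}(|t|/h)^{1/6}$.*

For an integrable variable $Z$, put $K^Z(t)=E(Z-t)^+$ for $t>0$ and $K^Z(t)=E(t-Z)^+$ for $t\le0$. Write $k=K^\xi$, and write $K_x$ for $K^\Delta$ under $P_x$. Then $k(t)=0$ for $t\le-\Lambda$ and $k(t)\le v'(t)/\gamma$ for $t>0$. In particular,
$$k(t)\lesssim\rho v\,t^{-1}(h/t)^\delta\qquad(1\le t\le h).\tag{5}$$
The next lemma is proved in Appendix D. All sums in it are over integers.

**Lemma 4.** *Let $x,y\in J^+$.*

*(a) $\sum_{T<|t|\le H}|K_x(t)-\gamma xk(t)|\lesssim hv\mathcal E$.*

*(b) The sum $\sum_{|t|\le H}K_x(t)$ is $\asymp hv$ and equals $1/\mu_x+O(hv\mathcal E)$.*

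*(c) If $|t|\le T$, then $K_x(t)\lesssim hv/(1+|t|)$. If also $|x-y|\le T$, then $|K_x(t)-K_y(t)|\lesssim\sqrt{Tv}$.*

*(d) If $x\in J$, then $\sum_{z\ge1,\,|z-x|>H}\mu_zK_x(z-x)\,\omega(z/h)\lesssim\min(1,\mathcal E)$.*

These estimates show that $G$ is close to its smoothed version
$$\Gamma(z)=\mu_z\sum_xG(x)K_x(z-x),\qquad z\ge1 .$$

**Lemma 5.** *We have $\sum_{z\in J^+}\Gamma(z)\asymp\sum_{z\ge1}\Gamma(z)\asymp\bar\tau$, and*
$$\sum_{z\ge1}|\Gamma(z)-G(z)|\,\omega(z/h)\lesssim h\,\eta(h).$$

*Proof.* If $x\in J$ and $|z-x|\le H$, then $z\in J^+$. On $J^+$ we have $\mu_z\asymp1/(hv)$ and $\omega(z/h)\asymp1$. The first assertion therefore follows from Lemma 4(b),(d).

Since $\bar\tau\mathcal E\asymp h\eta(h)$, Lemma 4(d) reduces the second assertion to
$$\sum_{z\in J^+}\Big|\sum_{|t|\le H}G(z-t)K_{z-t}(t)-\frac{G(z)}{\mu_z}\Big|\lesssim\bar\tau\,hv\mathcal E .$$
Let $\hat K_x(t)$ equal $K_x(t)$ for $|t|\le T$ and $\gamma xk(t)$ for $T<|t|\le H$. We make four successive replacements.

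1. Replace $K_{z-t}(t)$ by $\hat K_{z-t}(t)$. By Lemma 4(a), the total error is $O(\bar\tau hv\mathcal E)$.
2. Replace $\hat K_{z-t}(t)$ by $\hat K_z(t)$. By Lemma 4(c) and (5), the error is at most a constant times
$$\bar\tau\Big(T^{3/2}\sqrt v+\sum_{T<t\le H}tk(t)\Big)\lesssim\bar\tau\big(h^{9/10}\sqrt v+hv\rho\big).$$
3. Replace $G(z-t)$ by $G(z)$. By Lemma 3, Lemma 4(c) and (5), the error is at most a constant times
$$\bar\tau v^{3/4}\Big(h^{-1/15}\,hv\log h+h\sum_{T<t\le H}k(t)(t/h)^{1/6}\Big)\lesssim\bar\tau v^{3/4}\,hv\rho .$$
4. Replace $\sum_{|t|\le H}\hat K_z(t)$ by $1/\mu_z$. By Lemma 4(a),(b), the error is $O(\bar\tau hv\mathcal E)$.

Each error is $O(\bar\tau hv\mathcal E)$, as required. ∎

### B. Stability analysis

*Proof of Theorem 2.* Choose $B>1$ with $|\mu_zD_z|\le(B-1)/z$ for all $z\ge1$. In Steps 1–3 we assume that, for some $\beta$ allowed in Section VI-A,
$$U(x)-U(y)\le\beta\log(y/x)+O(1)\qquad(1\le x\le y).\tag{6}$$
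Step 4 derives the theorem from this case.

**Step 1: test functions.** Let $\kappa>0$, to be fixed below, and choose a sign $\pm$. Put
$$a_z=\Big(\mu_zD_z\pm\frac{\kappa\,\eta(z)}z\Big)\mathbf 1\{z\ge z_0\},\qquad Q(z)=\prod_{y=1}^z(1+a_y).$$
By Lemma 2, we can take $z_0=z_0(\kappa)\ge2$ so large that $|a_z|\le1/2$ and $\sum_{z\ge z_0}(a_z^2+\kappa\eta(z)/z)\le1$ for both signs. Since $|\log(1+a)-a|\le a^2$ for $|a|\le1/2$,
$$(x/y)^\beta\lesssim Q(y)/Q(x)\lesssim(y/x)^{B-1}\qquad(1\le x\le y),\tag{7}$$
with constants independent of $\kappa$. For fixed $\kappa$ we also have $Q\asymp e^U$.

We use nondecreasing functions $f(y)=\sum_{0\le z<y}g(z)$ of two types:
$$\text{I: }\ g(z)=\frac1{Q(z)},\qquad\qquad\text{II: }\ g(z)=\frac1{Q(z)}\sum_{z<y\le N}\mu_yQ(y-1).$$
In type II, $N=\infty$ is allowed when the series converges. Set $\iota=0$ for type I and $\iota=1$ for type II. Then
$$g(z)-g(z-1)=-a_zg(z)-\iota\,\mu_z\mathbf 1\{z\le N\}.\tag{8}$$

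Let $h'$ minimise $g$ over the integers of $J^+$. We claim that, uniformly in $\kappa$ and $N$,
$$g(z)\lesssim\omega(z/h)\big(g(h')+\iota/v\big)\qquad(z\ge1).\tag{9}$$
For type I, and for type II with $z\ge h'$, we have $g(z)\le g(h')Q(h')/Q(z)$, so (7) applies. For type II with $z<h'$, there is an additional term, at most
$$\sum_{z<y\le h'}\mu_y\frac{Q(y-1)}{Q(z)}\lesssim\Big(\frac{h'}z\Big)^{B-1}\sum_{y>z}\frac{h'}{y^2v(h')}\lesssim\frac{(h'/z)^B}v .$$
Here we used $v(y)\ge yv(h')/h'$ for $y\le h'$. This proves (9).

**Step 2: drift over a block.** Discrete Taylor expansion gives
$$E_xf(X_1)-f(x)=D_xg(x)+\sum_{z\ge1}K_x(z-x)\big(g(z)-g(z-1)\big).$$
Multiply by $G(x)$, sum over $x$, and use (8). For $h\ge4z_0$ we obtain
$$E_hf(X_\tau)-f(h)=\sum_{z\ge z_0}\big(G(z)-\Gamma(z)\big)D_zg(z)\ \mp\ \frac\kappa2\sum_{z\ge z_0}\Gamma(z)v(z)\eta(z)g(z)\ -\ \iota\sum_{z\le N}\Gamma(z).\tag{10}$$
The interchanges are justified because the first and third sums converge absolutely, by Lemma 5 and (9), while the second has nonnegative terms.

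By the same two results, the first sum has absolute value at most $c_1h\eta(h)(g(h')+\iota/v)$. Restricting the second sum to $J^+$ and using Lemmas 2 and 5, the second term has magnitude at least $c_2\kappa h\eta(h)g(h')$. The constants $c_1,c_2>0$ do not depend on $\kappa$ or $N$, so we fix $\kappa=c_1/c_2$.

Now $h\eta(h)/v=o(\bar\tau)$. Hence there are $h_0$ and $c_3,c_4>0$, independent of $N$, such that for all $h>h_0$,
$$E_hf(X_\tau)-f(h)\ \begin{cases}\ \ge0&\text{type I, sign }-,\\ \ \le0&\text{type I, sign }+,\\ \ \le-c_3\bar\tau&\text{type II, sign }+,\ N=\infty,\\ \ \ge-c_4\bar\tau&\text{type II, sign }-,\ N<\infty.\end{cases}\tag{11}$$

**Step 3: classification.** From a state above $h_0$, run consecutive blocks, each defined relative to its own initial state. Stop when a block ends in $F=\{0,\dots,h_0\}$. This procedure stops no later than the hitting time $\tau_0$ of 0. We apply the four lines of (11) in order.

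*Case 1: $\sum e^{-U}<\infty$.* The function $f$ is bounded and strictly increasing, and it is a submartingale along block ends. If the chain were recurrent, the procedure would stop almost surely. Optional stopping would then give $f(h_0+1)\le f(h_0)$, which is false. So the chain is transient.

*Case 2: $\sum e^{-U}=\infty$.* Now $f(y)\to\infty$, and $f$ is a nonnegative supermartingale along block ends, hence almost surely bounded along them. If the chain were transient, then $X_i\to\infty$, so the procedure would have to stop almost surely. The finite set $F$ would then be reached almost surely from every state, contradicting transience. So the chain is recurrent.

*Case 3: $\sum\mu e^U<\infty$.* Summing (11) over blocks shows that the mean time to reach $F$ from $y$ is at most $f(y)/c_3$. It remains to check that $E_xf(X_1)<\infty$ for $x\in F$.

Take $h>h_0+M$ with $L(h)\ge L(x)$. Then $E_hf(X_1)\le f(2h)+E_hf(X_\tau)<\infty$. Under $P_h$, the event $C\le M$ has positive probability and is independent of the arrivals. On this event, $X_1$ is at least $x$ plus the arrivals of $L(x)$ slots. Since $f$ is nondecreasing, $E_xf(X_1)<\infty$. Return times to $F$ thus have finite means, and the chain is ergodic.

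*Case 4: $\sum\mu e^U=\infty$.* For finite $N$, the function $f$ is bounded. If the chain were ergodic, summing (11) over blocks from $h_0+1$ would give
$$g(h_0)=f(h_0+1)-f(h_0)\le c_4E_{h_0+1}\tau_0<\infty .$$
The left side tends to infinity with $N$. So the chain is not ergodic.

**Step 4: conditions (i)–(iv).** Under (ii), $\mu_zD_z=o(1/z)$, so (6) holds with $\beta=1/2$. Under (iii), it holds with $\beta=B$.

Under (iv), (1) gives $\liminf2D_h\ge-p/e$. Since $A$ is integer valued, $\sigma^2\ge\Lambda-\Lambda^2=w(1)$. Hence $v_\infty\ge2p(e^{-1}-e^{-2})>p/e$, and (6) holds with some $\beta<1$.

Under (i), summation by parts with the decreasing weights $\mu_z$ gives, for every $\varepsilon>0$,
$$\Big|U(y)-U(x)-d\sum_{x<z\le y}\mu_z\Big|\le\varepsilon\sum_{x<z\le y}\mu_z+O_\varepsilon(1).\tag{12}$$
Since $z\mu_z\to2/v_\infty$, (6) holds with some $\beta<1$ whenever $2d>-v_\infty$.

Finally, suppose that (i) holds with $2d\le-v_\infty$. By (12), the first series diverges and the second converges, so we must prove ergodicity. Add a positive constant to $D$ to obtain a sequence $\tilde D$ with Cesàro mean $-v_\infty/4$. The corresponding $\tilde U$ satisfies (6) with $\beta=3/4$, and $\sum\mu e^{\tilde U}<\infty$. Build the type II function with sign $+$ from $\tilde D$, enlarging $B$ if necessary. Since $D\le\tilde D$ and $g\ge0$, (10) holds with $\tilde D$ in place of $D$ and with $\le$ in place of equality. The third line of (11) and Case 3 follow unchanged. ∎

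### C. Application to SPR and MPR

*Proof of Corollary 1.* Heavy arrivals have infinite variance, so (ii) holds. They also make $U$ bounded, and hence $\sum\mu e^U<\infty$.

Otherwise $m_h=\sum_{z\le h}\mu_z\to\infty$, and (12) gives $U(h)=(d+o(1))m_h$. For each $c>0$, $\sum\mu_he^{-cm_h}\le\int_0^\infty e^{-cs}\,ds<\infty$. So $\sum\mu e^U$ converges for $d<0$ and diverges for $d>0$. Since $m_h=(2/v_\infty+o(1))\log h$, the series $\sum e^{-U}$ converges for $2d>v_\infty$ and diverges for $2d<v_\infty$. ∎

*Proof of Theorem 3.* By Theorem 1, only $\Lambda=\alpha e^{-\alpha}$ needs attention. In this case (1) becomes
$$D_h=\tfrac12\Lambda\big(2(1-\alpha)b_h+\alpha-2\big)+o(1).$$
If $\alpha$ is rational, write $\alpha=m/n$ in lowest terms. Otherwise, read $1/m$ as 0. By periodicity or equidistribution, $b_h$ has Cesàro mean $\frac12(1-1/m)$ when rounding up and $-\frac12(1-1/m)$ when rounding down. Thus (i) holds, with
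$$d_{\rm up}=\frac\Lambda2\Big(\frac{\alpha-1}m-1\Big),\qquad d_{\rm down}=\frac\Lambda2\Big(2\alpha-3-\frac{\alpha-1}m\Big).$$
The quantity $(\alpha-1)/m$ equals 0 or $1/n-1/m$, so $d_{\rm up}<0$ always.

Next, $d_{\rm down}$ is negative for $\alpha\le3/2$ and positive for $\alpha>3/2$. This is immediate for irrational $\alpha$. For $\alpha\le1$, the bracket is at most $\alpha-2$. For rational $\alpha>1$, the bracket multiplied by $n$ equals $(2m-3n)-(1-n/m)$, an integer minus a number in $(0,1)$. Corollary 1 now gives both parts. ∎

In the Poisson example of Remark 2, $2d_{\rm down}=7\Lambda/3$ and $v_\infty\le2\Lambda/3$, which gives the stated transience.

*Proof of Theorem 4.* Here $\Phi(a)=a\sum_{x<M}\pi_x(a)$, so
$$\Phi'(a)=\sum_{x<M}\pi_x(a)-a\pi_{M-1}(a),\qquad\Phi''(a)=-(M+1-a)\pi_{M-1}(a).$$
Thus $\Phi$ is strictly concave on $(0,M+1)$, strictly convex afterwards, and tends to 0 at both ends of $(0,\infty)$. It therefore has a unique maximiser $\alpha^*$, with $\alpha^*<M+1$. Using $\Phi'(\alpha^*)=0$ and the identity $\Psi=a\Phi+a\Phi'$, we obtain
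$$\alpha^{*2}\Phi''(\alpha^*)=-\Lambda^*(M+1-\alpha^*),\qquad w(\alpha^*)=\Lambda^*(\alpha^*-\Lambda^*).$$
For the rule in part 2, (1) gives
$$D_h=d+O(h^{-1/2}),\qquad 2d=\gamma\Lambda^*(M+1-\alpha^*)(b^2-1).$$
Corollary 1 proves part 2 for $|b|\ne1$, once we note from its proof that $d>0$ excludes ergodicity unless the arrivals are heavy. If $|b|=1$, then $U$ is bounded, and Theorem 2 gives ergodicity exactly for heavy arrivals. Part 1 follows from the case $b=0$ and Theorem 1.

The moment condition in part 3 gives $\sum_h(v_\infty-v(h))/h<\infty$. Hence $U(h)=(2d/v_\infty)\log h+O(1)$. Transience is then equivalent to $2d>v_\infty$, which is the stated inequality. ∎

## VII. Conclusion

Under the standing assumptions, FSA is transient above its throughput threshold for every arrival law. At the threshold, the two series of Theorem 2 determine the type of the chain for critical rules satisfying any of (i)–(iv). For rules that round a multiple of the backlog up or down, this completes the classification at every arrival rate, with no moment assumption beyond a finite mean. The test is not claimed for unbounded drifts, or for critical rules that satisfy none of (i)–(iv). As in [1], the backlog is assumed known when the frame length is chosen.

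## Appendix A. Proof of Lemma 1

**(a)** Let $n_l$ be the occupancy of slot $l$, and put $\bar Y(x)=EY(x)$. Hoeffding's lemma gives
$$E[e^{uC}\mid(n_l)]\le\exp\Big(u\sum_l\bar Y(n_l)+u^2M^2L/8\Big).$$
Multinomial counts are negatively associated [19]. In particular, $E\prod_l\phi(n_l)\le\prod_lE\phi(n_l)$ for every nonnegative monotone $\phi$. Write $\bar Y$ as a difference of two nondecreasing functions bounded in terms of $M$, and separate the two sums by the Cauchy–Schwarz inequality. The product inequality and Hoeffding's lemma, applied to each sum, give (a).

**(b)** Put $u=s_1+s_2-2$. Uniformly for complex $|s_1|,|s_2|\le1$,
$$Es_1^{n_1}s_2^{n_2}=(1+au/h)^h=e^{au}\Big(1-\frac{a^2u^2}{2h}\Big)+O(h^{-2}).$$
By Cauchy's formula, the same error bound holds for each coefficient. Multiplying a Poisson generating function by $s_i-1$ differentiates it in its parameter. The numbers $Y_1,Y_2$ of packets delivered in two slots therefore satisfy
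$$EY_1=\Phi-\frac{a^2}{2h}\Phi''+O(h^{-2}),\qquad EY_1^2=\Psi+O(h^{-1}),$$
$$EY_1Y_2=\Phi^2-\frac{a^2}h\big(\Phi\Phi''+\Phi'^2\big)+O(h^{-2}).$$
Hence $\operatorname{Cov}(Y_1,Y_2)=-a^2\Phi'^2/h+O(h^{-2})$. Summing over slots and using $La^2/h=pa$ proves (b).

**(c)** Let $m=|h-h'|+|L-L'|$ and assume $L\le L'$. Use the same decoding variables $(Y_l(x))_x$ for slot $l$ in both frames. A packet present in both frames makes the same participation decision in both. It picks one of the $L'$ slots, and keeps that slot in the shorter frame if it exists there. Otherwise it redraws uniformly in the shorter frame.

Call a packet *discordant* if it acts differently in the two frames or is present in only one. Call a slot *affected* if a discordant packet uses it in either frame. The expected numbers of discordant packets and of affected slots are $O(m)$. Unaffected slots contribute nothing to $C-C'$.

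Now resample the variables of a single slot or a single packet. This changes $C-C'$ by $O(1)$. Resampling a slot has no effect unless that slot is affected. Resampling a packet has no effect unless the packet is discordant before or after, or its old or new slot is affected by another packet. A packet uses any given slot with probability $O(1/h)$, independently of the other packets. The probabilities of a change therefore sum to $O(m)$ over all slots and packets. The Efron–Stein inequality gives $\operatorname{Var}(C-C')\lesssim m$. ∎

## Appendix B. Proof of Lemma 2

The definitions give $\rho(z)\asymp\rho(h)$ and $v(z)\asymp v(h)$ for $z\asymp h$. It thus suffices to prove $\sum_j\eta(2^j)<\infty$.

Put $\theta_i=\theta(2^i)$ and $u_i=v(2^i)^{-1/4}$. Since $\theta(t)\le2\theta_i$ on $[2^i,2^{i+1}]$,
$$\eta(2^j)\lesssim2^{-\delta j}+\sum_{i\ge0}2^{-\delta|i-j|}\theta_iu_j .$$
Concavity of $v$ gives
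$$\theta_i\le2\big(1-(u_i/u_{i-1})^4\big)\le8(1-u_i/u_{i-1}).$$
Together with $\theta_i\le1$, this yields $\theta_iu_j\le8(u_{i-1}-u_i)+|u_j-u_i|$. The sequence $(u_i)$ is positive and nonincreasing, so $\sum_{i\ge0}|u_{i+n}-u_i|\le nu_0$. Both terms are therefore summable over $i,j\ge0$ against the weights $2^{-\delta|i-j|}$. ∎

## Appendix C. Proof of Lemma 3

Fix $\phi:\mathbb Z\to[-1,1]$ and let $\phi_s(z)=s^{-1}\sum_{0\le i<s}\phi(z+i)$. For an integer $1\le s\le h$, put $u=s/h$ and
$$\chi=\phi_{2s}-\phi_s=\tfrac12\big(\phi_s(\cdot+s)-\phi_s\big).$$
Then $|\chi|\le1$, and $\chi$ is $(2/s)$-Lipschitz. We first prove
$$\Big|\sum_zG(z)\chi(z)\Big|\lesssim\bar\tau\,v^{3/4}u^{1/5}.\tag{13}$$
We may assume $v^{3/4}u^{1/5}\le1$, since otherwise (13) is trivial. Let $j=\lceil hu^{8/5}\rceil$. Then $jv/h\le2vu\le2u^{1/5}$.

Fix $x\in J$, and let $\tilde X$ be the random walk from $x$ whose steps have the law of $\Delta$ under $P_x$.

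*Smoothness of the walk.* A sum of $n$ copies of $A$ is at total variation distance $O(n^{-1/2})$ from its shift by one. To see this, condition on the positions and values of the terms exceeding 1. The other $n'$ terms have a binomial sum with success probability in $(0,1)$. Its law is unimodal with largest atom $O((1+n')^{-1/2})$, and averaging over the binomial variable $n'$ gives the claim. Since $\tilde X_j$ contains $jL(x)$ arrival variables as an independent summand,
$$|E\chi(\tilde X_j)|\lesssim s/\sqrt{jh}\le u^{1/5}.$$

*Comparison with the chain.* Start $X$ at $x$, and couple its steps with those of $\tilde X$ by (4) until time $\tau^+$. By (2) and (3),
$$P(\tau^+\le j)\lesssim jv/h,\qquad E[|X_i-x|;\,i<\tau^+]\lesssim\sqrt{jhv}\quad(i\le j).$$
Applying (2) to the centred differences in (4) gives
$$E|X_{j\wedge\tau^+}-\tilde X_{j\wedge\tau^+}|\lesssim j+\big(jv\sqrt{jhv}\big)^{1/2}\lesssim h(jv/h)^{3/4}.$$
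If $j=1$, then $X_j$ and $\tilde X_j$ have the same law. Otherwise $j\le2hu^{8/5}$, and
$$|E\chi(X_j)-E\chi(\tilde X_j)|\lesssim u^{-1}(vu^{8/5})^{3/4}+jv/h\lesssim v^{3/4}u^{1/5}.$$
In both cases, $|E_x\chi(X_j)|\lesssim v^{3/4}u^{1/5}$ uniformly in $x\in J$.

The sums $\sum_{i<\tau}\chi(X_i)$ and $\sum_{i<\tau}\chi(X_{i+j})$ differ by at most $2j\lesssim\bar\tau u^{1/5}$. The Markov property at time $i$, on the event $\{i<\tau\}$, now gives (13).

*Summation over scales.* Telescoping (13) shows that, for every power of two $s\le h$,
$$\Big|\sum_zG(z)\big(\phi(z)-\phi_s(z)\big)\Big|\lesssim\bar\tau v^{3/4}(s/h)^{1/5}.$$
Apply this to $\phi$ and to $\phi(\cdot+t)$, and use $|\phi_s(z+t)-\phi_s(z)|\le2|t|/s$. We get
$$\Big|\sum_z\big(G(z-t)-G(z)\big)\phi(z)\Big|\lesssim\bar\tau\big(v^{3/4}(s/h)^{1/5}+|t|/s\big).$$
For $t\ne0$, choose $s\asymp|t|^{5/6}h^{1/6}$ and take the supremum over $\phi$. ∎

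## Appendix D. Proof of Lemma 4

Under $P_x$, put $R=\Lambda L(x)-C$ and $Z_l=R+\xi_1+\dots+\xi_l$, where the $\xi_l$ are the centred arrivals of the frame. Then $\Delta=Z_{L(x)}$. By (2), for $l\le L(x)$,
$$E\varphi(Z_l)\lesssim hv,\qquad E|Z_l|\lesssim\sqrt{hv},\qquad P(|Z_l|>H/2)\lesssim v/h.\tag{14}$$
Since $ER=D_x$ is bounded, Lemma 1(a) gives $P(|R|>u)\le2e^{-c'u^2/h}$ for $u\ge T$ and some $c'>0$.

Because $E\xi=0$, adding $\xi$ to a number $a$ increases the expectations of both $(a-t)^+$ and $(t-a)^+$ by $k(t-a)$. Telescoping gives
$$K_x(t)=K^R(t)+\sum_{l=0}^{L(x)-1}Ek(t-Z_l).\tag{15}$$

We record three properties of $k$. First, for $s\ge\max(1,\Lambda)$, direct integration shows that $I(s)=\int_{-\infty}^sk$ satisfies
$$0\le I(s)-\tfrac12E\min(\xi^2,s|\xi|)=\tfrac s2E(\xi-s)^+\le\frac{\theta(s)v(s)}{2\gamma}.\tag{16}$$
In particular, $I(s)\asymp v(s)$. Second, $k$ is bounded, vanishes to the left of $-\Lambda$, and is nonincreasing on $(0,\infty)$. Its sum over unit-spaced points of any interval of length $s\ge1$ is therefore $O(v(s))$, and so is its integral. Third, its Lipschitz constant on $[s,\infty)$ is $P(\xi>s)\lesssim v(s)/s^2$.

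**(a)** For every real $Z$,
$$\sum_{T<|t|\le H}|k(t-Z)-k(t)|\lesssim|Z|\,v/T .$$
This follows from the third property when $|Z|\le T/2$, and from the second otherwise. The term $K^R$ in (15) contributes $O(1)$. Replacing $L(x)$ by $\gamma x$ costs $O(\sqrt h\,v)$. By (14), the total error is
$$O\big(hv\sqrt{hv}/T\big)=O\big(hv\cdot v^{1/2}h^{-1/10}\big)=O(hv\mathcal E).$$

**(b)** The function $K_x$ is monotone on each half-line and bounded by $E|\Delta|$. The sum therefore differs from $\int_{-H}^HK_x$ by $O(\sqrt{hv})$. By Lemma 1(b) and the tail bound on $R$,
$$\int_{-H}^HK^R=\tfrac12ER^2+O(1)=\tfrac12\gamma xw(\alpha)+O(\sqrt h).$$
For $s\asymp h$ we have $\theta(s)\lesssim\rho$, and hence $|v(s)-v(x)|\lesssim\rho v$. On the event $|Z_l|\le H/2$, (16) thus gives
$$\int_{-H}^Hk(t-Z_l)\,dt=I(H-Z_l)=\tfrac12E\min(\xi^2,x|\xi|)+O(\rho v),$$
and this integral is $\asymp v$. The complementary event has probability $O(v/h)=o(1)$, and on it the integral is nonnegative and $O(v)$. Summing over $l$ in (15) and using $1/\mu_x=xv(x)/2$ proves both assertions.

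**(c)** We have $K_x(0)\le E|\Delta|$ and $K_x(t)\le E\varphi(\Delta)/|t|$ for $1\le|t|\le h$. With (14), this gives the first bound. The second follows from $|K_x(t)-K_y(t)|\le E|\Delta_x-\Delta_y|$, together with (2) and (4).

**(d)** Write $t=z-x$. For $t<-H$ we have $K_x(t)\le xP_x(\Delta<-H)$. This is exponentially small in $h$, by the tail bound on $R$ and Chernoff's bound for the centred variables $\xi_l\ge-\Lambda$. There are $O(h)$ such terms, with weights $O(h^B)$, so they contribute $O(1/h)$.

For $t>H$, the weight is of order $q(t)=(t/h)^\beta/(tv(t))$. Suppose first that $\beta<1$, and use (15). The contribution of $K^R$ is exponentially small. For each $l$, split the remaining sum at $2Z_l$.

- If $t\ge2Z_l$, then $k(t-Z_l)\le k(t/2)\lesssim\rho\,(t/h)^\delta v(t)/t$. These terms contribute at most a constant times $\rho\sum_{t>H}(t/h)^{\beta+\delta}t^{-2}\lesssim\rho/h$.
- A nonzero term with $H<t<2Z_l$ requires $Z_l>H/2$ and $t>Z_l-\Lambda$, so that $t\asymp Z_l$. These terms sum to $O(q(Z_l)v(Z_l))=O(1/h)$, on an event of probability $O(v/h)$.

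Summing over $l$ gives $O(\rho+v/h)=O(\min(1,\mathcal E))$.

If $\beta\ge1$, then (iii) holds. The Marcinkiewicz–Zygmund inequality and Lemma 1(a) give $E_x|\Delta|^s=O(h^{s/2})$ for each fixed $s\ge2$. Taking $s$ large, the sum over $t>H$ is at most a constant times $E_x[\Delta^{\beta+2};\Delta>H]=O(1/h)$. ∎
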